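\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The bargaining set of matching markets with middlemen, and a zero--one law for sums of superadditive games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atay, Bahel and Solymosi asked how the classical bargaining set is related to the core in matching markets with middlemen. We answer by way of a dichotomy that holds for every superadditive TU game. In the sum of $n$ disjoint copies of the game, either the bargaining set equals the core for all $n$, or it contains all but an exponentially small fraction of the imputations. We then determine the trading networks on which the first case occurs for all surpluses: they are those whose conflict graph has no odd hole. For a single network in which every buyer and seller has been replaced by $r\ge 9$ clones, the two solutions coincide for all surpluses if and only if no middleman faces competition for any client. Finally, consider a network of bounded degree with $n$ agents, none isolated, and independent uniform surpluses. If it has many more than $\log n$ agent-disjoint odd holes of bounded length, then asymptotically almost every imputation is in the bargaining set.
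\end{abstract}

\section{Introduction}

Suppose that buyers and sellers of indivisible goods can deal with each other directly or through middlemen, and that a middleman can handle any number of deals. Atay, Bahel and Solymosi (2021) model this situation as a game with transferable utility (TU game) and show that its core is never empty. The core rules out an allocation as soon as some coalition objects to it. The classical bargaining set of Davis and Maschler (1967) does so only if the objection cannot be countered. When the two solutions agree, the core remains the right prediction even for agents who anticipate counterobjections. Atay, Bahel and Solymosi close their paper by asking how the two are related in their model.

Coincidence is known for several neighbouring models. Solymosi (1999) proved it for the assignment games of Shapley and Shubik (1971). Solymosi (2008) treated further partitioning games, Atay and Solymosi (2018) supplier-firm-buyer games, and Bahel (2021) hyperadditive games. The standard tool is due to Solymosi (1999): an imputation outside the core is outside the bargaining set if its maximal excess game is balanced. This tool says nothing about an imputation whose excess game is not balanced.

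On the negative side, Maschler (1976) showed that the two solutions differ in the five-player market of Postlewaite and Rosenthal (1974). Apartsin and Holzman (2003) gave further examples among glove markets, and Atay, N\'u\~nez and Solymosi (2024) gave one among many-to-one assignment markets. In large exchange economies with smooth preferences, the classical bargaining set is approximately competitive (Shapley and Shubik, 1984; Anderson, 1998). The bargaining set of Mas-Colell (1989), which contains the classical one in superadditive games (Holzman, 2001), need not be (Anderson, Trockel and Zhou, 1997).

The present paper gives exact conditions for coincidence and measures how badly it fails otherwise. The mechanism is simple. If an excess game is unbalanced, an objector cannot afford to buy off all the coalitions that might answer her. Such shortfalls accumulate over the parts of a large market. Once their total exceeds what any single agent receives or contributes, they finance a counterobjection for everybody.

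We obtain four main results. First, for any superadditive game, the bargaining set of the sum of $n$ disjoint copies either equals the core for all $n$ or fills all but an exponentially small fraction of the imputation set (Theorem~\ref{thm:law}). It follows that in a class of superadditive games closed under sums, coincidence holds throughout only if \emph{all} excess games at individually rational payoffs are balanced. Second, we attach a conflict graph to each network of buyers, middlemen and sellers. Coincidence holds for all surpluses and all numbers of disjoint copies of the network if and only if this graph has no odd hole (Theorem~\ref{thm:rings}). Third, on a single network in which traders come in groups of $r\ge 9$ with the same trading opportunities, coincidence holds for all surpluses if and only if no middleman competes with another middleman or with direct trade (Theorem~\ref{thm:thick}). In particular, one middleman is enough to destroy it. Fourth, the almost-everything conclusion does not depend on taking disjoint copies. In bounded-degree markets with $n$ non-isolated agents and uniformly random surpluses, it holds once there are many more than $\log n$ agent-disjoint short odd holes, and the order $\log n$ cannot be lowered (Theorem~\ref{thm:sparse}).

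Section~\ref{sec:prel} recalls the solution concepts and Section~\ref{sec:model} describes the markets. Sections~\ref{sec:law} to~\ref{sec:sparse} prove the four results in turn. Section~\ref{sec:conc} contains final remarks.

\section{Preliminaries}\label{sec:prel}

A \emph{game} on a finite player set $N$ is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. All games in this paper are \emph{superadditive}: $v(T\cup T')\ge v(T)+v(T')$ for disjoint $T,T'$. Our solutions are covariant under the addition of additive games, so we also assume $v(\{t\})=0$ for all $t\in N$. Then $v$ is non-negative and monotone. We write
\[
\Delta(v)=\max_{t\in T\subseteq N}\big[v(T)-v(T\setminus\{t\})\big].
\]
The \emph{sum} of games $v_1,\dots,v_n$ on disjoint sets $N_1,\dots,N_n$ is the game $T\mapsto\sum_c v_c(T\cap N_c)$. The sum of $n$ disjoint copies of $v$ is denoted by $v^n$.

For $x\in\mathbb R^N_+$, let $x(T)=\sum_{t\in T}x_t$, and let $e(T,x)=v(T)-x(T)$ be the \emph{excess} of $T$. We call $x$ an \emph{imputation} if $x(N)=v(N)$. The set $Core(v)$ consists of the imputations at which no excess is positive.

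Let $x$ be an imputation. An \emph{objection} of player $i$ against player $j$ is a pair $(P,u)$, where $i\in P\subseteq N\setminus\{j\}$, the vector $u\in\mathbb R^N_+$ of promised gains is positive exactly on $P$, and $u(P)\le e(P,x)$. A \emph{counterobjection} is a coalition $Q$ with $j\in Q$, $i\notin Q$ and $e(Q,x+u)\ge0$. The \emph{(classical) bargaining set} $Bar(v)$ consists of the imputations at which every objection has a counterobjection. A player $j$ with $x_j=0$ can always counter with $\{j\}$.

An objection in the sense of Mas-Colell is a pair $(P,u)$, where $u\in\mathbb R^N_+$ is non-zero, vanishes outside $P$, and satisfies $u(P)\le e(P,x)$. It is countered by any $Q$ with $e(Q,x+u)>0$. We write $MC(v)$ for the set of imputations at which all such objections are countered. Both bargaining sets contain the core.

Finally, let $s_{ij}(x)=\max\{e(T,x): i\in T,\ j\notin T\}$. The \emph{kernel} $Ker(v)$ consists of the imputations such that $s_{ij}(x)\le s_{ji}(x)$ whenever $x_j>0$. It is contained in $Bar(v)$ (Davis and Maschler, 1965).

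\section{Matching markets with middlemen on networks}\label{sec:model}

Let $N=B\cup M\cup S$, where $B$, $M$ and $S$ are the disjoint sets of buyers, middlemen and sellers, with $B,S\ne\emptyset$. Buyers and sellers are called \emph{traders}. A \emph{link} is a triple $\ell=(i,j,k)\in B\times(M\cup\{0\})\times S$. We call $j$ its \emph{owner}, where $j=0$ stands for direct trade. The agents \emph{on} $\ell$ are $i$, $k$ and, if $j\neq0$, $j$.

A \emph{network} is a set $L$ of links, and a \emph{market on $L$} assigns a surplus $a_\ell\ge0$ to each $\ell\in L$. A \emph{matching} is a set of links no two of which share a trader. The worth $v(T)$ is the largest total surplus of a matching whose agents all belong to $T$. This game is superadditive.

These are exactly the games of Atay, Bahel and Solymosi (2021). In their model all links are present, and mediated trade is at least as valuable as direct trade. To put a market on $L$ in that form, give missing links surplus zero and replace $a_{(i,j,k)}$ by $\max\{a_{(i,j,k)},a_{(i,0,k)}\}$. No worth changes.

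\begin{definition}
The \emph{conflict graph} $G(L)$ has vertex set $L\cup M$. Two links are adjacent if they share a trader, each middleman is adjacent to the links she owns, and there are no other edges. An \emph{odd ring} of $L$ is an odd hole of $G(L)$, that is, an induced cycle of odd length at least five.
\end{definition}

We record the shape of an odd ring $R$. No trader is on three of its links, since $R$ has no triangle. If both neighbours of a link in $R$ are links, then one shares only its buyer and the other only its seller. An induced cycle of length at least four that consists of links is therefore even, so $R$ has $q\ge1$ middlemen among its vertices. Deleting them leaves $q$ paths of links, which we call \emph{chains}. Different chains share no trader. Each chain has at least two links, because a link has only one owner. Since the length of $R$ is odd, some chain has an even number of links.

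\begin{example}\label{ex:rings}
Suppose that middleman $m$ connects $b_1$ to $s_1$ and $b_2$ to $s_2$, and that both buyers can trade directly with $s_3$. Then
\[
m,\quad (b_1,m,s_1),\quad (b_1,0,s_3),\quad (b_2,0,s_3),\quad (b_2,m,s_2)
\]
is an odd ring. In contrast, there is no odd ring in any of the following cases.
\begin{enumerate}[(a)]
\item Each middleman works for a single trader, who is on all her links. Her neighbours are then pairwise adjacent, so she is not a vertex of any ring.
\item There are two buyers and two sellers. A single chain would have at least four links and need five traders. Otherwise there are two chains of two links each, which gives length six.
\item Each trader has one potential counterparty, and there are at most two middlemen. Every chain then has two links, so the length is $3q\in\{3,6\}$.
\end{enumerate}
\end{example}

\section{A zero--one law for the bargaining set}\label{sec:law}

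In this section $v$ is an arbitrary superadditive game. For $x\in\mathbb R^N_+$, not necessarily efficient, put
\[
E(x)=\max_{T\subseteq N}e(T,x),\qquad
F(x)=\min\{u(N): u\in\mathbb R^N_+,\ E(x+u)=0\}.
\]
Thus $E(x)$ is the most that an objector can distribute, and $F(x)$ is what it costs to satisfy every coalition. Both functions are non-increasing. For all $u\in\mathbb R^N_+$, the definitions give
\begin{equation}\label{eq:basic}
\begin{gathered}
0\le E(x)\le F(x)\le |N|\,E(x),\\
E(x+u)\ge E(x)-u(N),\qquad F(x+u)\ge F(x)-u(N).
\end{gathered}
\end{equation}
In particular, $E$ and $F$ are $1$-Lipschitz for the norm $\|\cdot\|_1$.

\begin{definition}
The \emph{gap} at $x$ is $g(x)=F(x)-E(x)$. The game is \emph{gapless} if $g(x)=0$ for all $x\in\mathbb R^N_+$.
\end{definition}

The equality $g(x)=0$ says that the maximal excess game $T\mapsto\max_{T'\subseteq T}e(T',x)$ has a non-empty core. In general, $g(x)$ is the cost of stability of that game (Bachrach et al., 2009). In a sum of games, each of $E$, $F$ and $g$ is the sum of its values in the summands.

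The first lemma restates arguments of Solymosi (1999) and Holzman (2001). We include the proof for completeness.

\begin{lemma}\label{lem:known}
Let $x$ be an imputation outside the core. If $g(x)=0$, then $x\notin Bar(v)$. Moreover, $x\in MC(v)$ if and only if $g(x)>0$.
\end{lemma}

\begin{proof}
Suppose $g(x)=0$. Take $u\ge0$ with $u(N)=E(x)>0$ and $E(x+u)=0$. Let $P$ be inclusion-maximal among the coalitions of excess $E(x)$. Since $u(P)\ge e(P,x)=u(N)$, the vector $u$ vanishes outside $P$. So $(P,u)$ is an uncountered objection in the sense of Mas-Colell.

Choose $i$ with $u_i>0$, and choose $j\notin P$, which is possible since $e(N,x)=0$. Obtain $u'$ from $u$ by dividing the amount $u_i$ equally among all members of $P$. Then $(P,u')$ is an objection of $i$ against $j$. Let $j\in Q$ and $i\notin Q$. If $Q$ meets $P$, then $e(Q,x)\le u(Q)<u'(Q)$. If not, then $e(Q,x)<0$, since otherwise $P\cup Q$ would also have excess $E(x)$. Hence $x\notin Bar(v)$.

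Finally, if some Mas-Colell objection $(P,u)$ is uncountered, then $E(x+u)=0$ and $u(N)\le E(x)$, so $g(x)=0$.
\end{proof}

The next lemma works in the opposite direction. It shows that gaps in nearly independent parts of a game combine to defeat every objection.

\begin{lemma}\label{lem:key}
Let $N$ be the disjoint union of $N_0,N_1,\dots,N_n$, where $N_0$ may be empty and $1\le|N_c|\le p$ for $c\ge1$. Let $\eta\ge0$ satisfy
\[
v(T)\le\eta+\sum_{c=0}^n v(T\cap N_c)\quad\text{for all }T\subseteq N.
\]
Let $x$ be an imputation, and let $g_c(x)$ be the gap of the subgame on $N_c$ at the restriction of $x$. If
\begin{equation}\label{eq:key}
\sum_{c=1}^n g_c(x)-\eta\ \ge\ p\Big(\Delta(v)+\max_{t\in N}x_t\Big),
\end{equation}
then $x\in Bar(v)$.
\end{lemma}

\begin{proof}
Define $E_c$ and $F_c$ in the same way as $g_c$. Let $(P,u)$ be an objection of $i$ against $j$. Then
\[
u(N)\le E(x)\le\eta+\sum_{c=0}^nE_c(x).
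\]
By \eqref{eq:basic},
\begin{align*}
pE_c(x+u)&\ge F_c(x+u)\ge g_c(x)+E_c(x)-u(N_c)\qquad(c\ge1),\\
pE_0(x+u)&\ge E_0(x+u)\ge E_0(x)-u(N_0).
\end{align*}
Superadditivity gives $E(x+u)\ge\sum_{c=0}^nE_c(x+u)$. Adding the inequalities, we obtain
\[
pE(x+u)\ge\sum_{c=1}^n g_c(x)-\eta .
\]
By \eqref{eq:key}, some coalition $T$ has $e(T,x+u)\ge\Delta(v)+x_j$. Put $Q=(T\setminus\{i\})\cup\{j\}$. Removing $i$ lowers the excess by at most $\Delta(v)$. Adding $j$ lowers it by at most $x_j$, because $u_j=0$. So $Q$ is a counterobjection.
\end{proof}

\begin{theorem}\label{thm:law}
Let $v$ be a superadditive game.
\begin{enumerate}[(i)]
\item If $v$ is gapless, then $Bar(v^n)=MC(v^n)=Core(v^n)$ for every $n\ge1$.
\item Otherwise there are constants $C,\theta>0$ such that, for every $n$, a uniformly distributed imputation of $v^n$ lies in $Bar(v^n)\setminus Core(v^n)$ with probability at least $1-C\exp(-\theta n)$.
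\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i)} The game $v^n$ is gapless, so Lemma~\ref{lem:known} applies.

\textbf{(ii)} Put $p=|N|$ and $V=v(N)$. The zero game is gapless, so $V>0$. Let $\xi=(\xi^1,\dots,\xi^n)\in(\mathbb R^N_+)^n$ have independent exponential coordinates of mean $V/p$, and let $Z$ be the sum of all $np$ coordinates. Then $X=(nV/Z)\,\xi$ is uniformly distributed on the imputations of $v^n$, and $\|X-\xi\|_1=|Z-nV|$.

The function $g$ is continuous, takes values in $[0,pV]$, and is positive somewhere. Hence the expectation $\kappa$ of $g(\xi^1)$ is positive. Let $\delta=\kappa/(16p)\le V/16$, and consider the events
\[
\sum_{c=1}^n g(\xi^c)\ge\frac{\kappa n}{2},\qquad |Z-nV|\le\delta n,\qquad \max_{c,t}\xi^c_t\le\delta n.
\]
Each fails with probability exponentially small in $n$, by Hoeffding's inequality, the Chernoff bound and the union bound, respectively. Suppose that all three hold. Then every coordinate of $X$ is at most $2\delta n$. Since $g$ is $2$-Lipschitz,
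\[
\sum_{c=1}^n g(X^c)\ge 8p\delta n-2\delta n\ge 6p\delta n .
\]
For $n\ge V/(4\delta)$ this is at least $p(V+2\delta n)$. As $\Delta(v^n)\le V$, Lemma~\ref{lem:key} with $N_0=\emptyset$ and $\eta=0$ gives $X\in Bar(v^n)$. The gap at $X$ is positive, so $X$ is not in the core. Enlarging $C$ covers the remaining values of $n$.
\end{proof}

Consequently, in a class of superadditive games that is closed under sums, the bargaining set always equals the core if and only if every game in the class is gapless. The two lemmas also yield a converse to Holzman's inclusion $Bar(v)\subseteq MC(v)$.

\begin{proposition}\label{prop:mc}
Let $x$ be an imputation of a superadditive game $v$. If $x\in MC(v)$, then $(x,\dots,x)\in Bar(v^n)$ for all sufficiently large $n$. If $x\notin MC(v)$, then this holds for no $n$.
\end{proposition}

\begin{proof}
If $x$ is in the core, so is $(x,\dots,x)$. Otherwise $(x,\dots,x)$ is outside the core and has gap $ng(x)$. If $x\notin MC(v)$, this gap is zero and Lemma~\ref{lem:known} applies. If $x\in MC(v)$, then $g(x)>0$, so \eqref{eq:key} holds for large $n$.
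\end{proof}

\section{Core and bargaining set on a network}\label{sec:rings}

We now determine the networks on which every market is gapless. Given a market on $L$ and $x\in\mathbb R^N_+$, weight the vertices of $G(L)$ by
\[
w_\ell=a_\ell-x_i-x_k\quad\text{for }\ell=(i,j,k)\in L,\qquad w_j=x_j\quad\text{for }j\in M.
\]
Unmatched traders never raise the excess of a coalition. So $E(x)$ is the maximum of $w(\mu)-x(M')$ over all $M'\subseteq M$ and all matchings $\mu$ with owners in $M'\cup\{0\}$. The corresponding sets $\mu\cup(M\setminus M')$ are exactly the \emph{stable sets} of $G(L)$, that is, the sets of pairwise non-adjacent vertices. Therefore
\begin{equation}\label{eq:stable}
E(x)=\max\{w(\sigma):\sigma\text{ stable in }G(L)\}-x(M).
\end{equation}

Here a middleman's payoff acts as the cost of opening a facility. Representing closed facilities as vertices of a stable set is a familiar device in facility location, where odd cycles are known to govern integrality (Cho, Padberg and Rao, 1983; Ba\"{\i}ou and Barahona, 2009, 2014). Our problem also has matching constraints on both sides of the market. We use two results on perfect graphs.
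\begin{itemize}
\item A graph is perfect if and only if neither it nor its complement has an odd hole (Chudnovsky, Robertson, Seymour and Thomas, 2006).
\item In a perfect graph, the polytope $\{z\ge0: z(K)\le1\text{ for all cliques }K\}$ is the convex hull of the incidence vectors of the stable sets (Chv\'atal, 1975).
\end{itemize}

\begin{lemma}\label{lem:perfect}
If $L$ has no odd ring, then every market on $L$ is gapless.
\end{lemma}

\begin{proof}
We first show that $G(L)$ is perfect. The five-cycle is self-complementary, so it suffices to exclude holes of length at least seven in the complement. Consider such a hole, and note that two of its vertices are adjacent in $G(L)$ exactly when they are not consecutive.

Two middlemen on it would be consecutive, and would have a common neighbour in $G(L)$. This is impossible, since a link has one owner. Hence the hole contains six consecutive links $\ell_1,\dots,\ell_6$. Let $i$ and $k$ be the buyer and the seller of $\ell_1$. Each of $\ell_3,\ell_4,\ell_5,\ell_6$ contains $i$ or $k$, and consecutive ones share no trader. So each contains exactly one of $i$ and $k$, and they alternate. One of $\ell_3,\ell_6$ thus has buyer $i$ and a seller other than $k$, while the other has seller $k$ and a buyer other than $i$. They share no trader, although they must be adjacent. This contradiction shows that $G(L)$ is perfect.

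For a trader $t$, let $K_t$ be the set of links containing $t$. For $j\in M$, let $K_{jt}$ consist of $j$ and the links in $K_t$ that she owns. Because buyers trade only with sellers, links that pairwise share a trader have a trader in common. Hence every clique lies in one of the cliques $K_t$ or $K_{jt}$.

Fix a market and $x\in\mathbb R^N_+$. By \eqref{eq:stable} and perfection, $E(x)+x(M)$ is the maximum of $w\cdot z$ over $z\ge0$ subject to $z(K_t)\le1$ and $z(K_{jt})\le1$. Linear programming duality gives numbers $\alpha_t,\beta_{jt}\ge0$ with total $E(x)+x(M)$ such that, writing $\beta_{0t}=0$,
\[
\alpha_i+\alpha_k+\beta_{ji}+\beta_{jk}\ge w_\ell\quad(\ell=(i,j,k)\in L),\qquad
\sum_t\beta_{jt}\ge x_j\quad(j\in M).
\]
Put $u_t=\alpha_t$ for traders and $u_j=\sum_t\beta_{jt}-x_j$ for middlemen. Then $u\ge0$ and $u(N)=E(x)$. Let $\mu$ be an optimal matching for a coalition $T$. Each trader is on at most one link of $\mu$, so
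\[
v(T)\le\sum_{(i,j,k)\in\mu}\big(x_i+\alpha_i+x_k+\alpha_k+\beta_{ji}+\beta_{jk}\big)\le(x+u)(T).
\]
Thus $E(x+u)=0$, and $g(x)=0$.
\end{proof}

\begin{lemma}\label{lem:ring}
Let $R$ be an odd ring of $L$.
\begin{enumerate}[(a)]
\item Give surplus $1$ to the links of $R$ and $0$ to all other links. Let $x$ pay $1$ to the middlemen who are vertices of $R$ and $0$ to all other agents. Then $g(x)\ge1/2$.
\item Some market on $L$ has an imputation with gap at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ have $2h+1$ vertices, of which $q$ are middlemen. Choose a chain $\ell_1,\dots,\ell_{2f}$ with an even number of links, and let $j$ and $j'$ own $\ell_1$ and $\ell_{2f}$. For $D\ge0$, modify the data in (a) as follows.
\begin{itemize}
\item Raise the surplus of each of $\ell_1,\dots,\ell_{2f}$ by $D$.
\item Raise the payoffs of $j$ and $j'$ by $D$ each (by $2D$ in total if $j=j'$).
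\item For $1\le s<f$, pay $D$ to the trader shared by $\ell_{2s}$ and $\ell_{2s+1}$.
\end{itemize}
We show that $g(x)\ge1/2$ for every $D\ge0$. The case $D=0$ is (a).

Outside $R$ the weights $w$ are non-positive. On $R$ they equal $1$, plus $D$ on each of the two adjacent pairs $\{j,\ell_1\}$ and $\{\ell_{2f},j'\}$. A stable set contains at most $h$ vertices of $R$, and at most one from each pair. By \eqref{eq:stable},
\[
E(x)\le h+2D-x(M).
\]

Next, partition the links of $R$ into $q+2$ possibly empty matchings. Each middleman who is a vertex of $R$ owns exactly two of these links, and they form a matching. Split the remaining links into two matchings by alternating along each chain. Their owners are $0$ or middlemen with payoff zero. For each of the $q+2$ matchings, form the coalition of the agents on its links. Every agent belongs to at most two of these coalitions, and their excesses add up to at least
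\[
w(R\cap L)-x(M)=w(R)-2x(M)=2h+1+4D-2x(M).
\]
If $u\ge0$ and $E(x+u)=0$, then $2u(N)$ is at least this amount. Hence $F(x)\ge h+\frac12+2D-x(M)$, and $g(x)\ge1/2$.

For (b), let $W$ be the worth of $N$ when $D=0$. Each chain contributes at least $1$, so $W\ge q$. For general $D$ we have $v(N)=W+fD$ and $x(N)=q+(f+1)D$. The choice $D=W-q$ makes $x$ an imputation.
\end{proof}

\begin{theorem}\label{thm:rings}
For a network $L$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $L$ has no odd ring.
\item Every market on $L$ is gapless.
\item $MC(v)=Core(v)$ for every market on $L$.
\item For every $n\ge1$, $Bar(v)=Core(v)$ for every market on the union of $n$ disjoint copies of $L$.
\end{enumerate}
If they fail, then for some market $v$ on $L$ the set $Bar(v^n)$ contains all but an exponentially small fraction of the imputations of $v^n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:perfect}, (i) implies (ii). Sums of gapless games are gapless, so (ii) implies (iii) and (iv) by Lemma~\ref{lem:known}. Suppose that (i) fails, and take the market and the imputation of Lemma~\ref{lem:ring}(b). This imputation has a positive gap, so it lies in $MC(v)\setminus Core(v)$ and (iii) fails. Theorem~\ref{thm:law}(ii) gives the last assertion, and with it the failure of (iv).
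\end{proof}

The proof of Lemma~\ref{lem:perfect} shows that (i) is equivalent to the perfection of $G(L)$. It can therefore be tested in polynomial time (Chudnovsky, Cornu\'ejols, Liu, Seymour and Vu\v{s}kovi\'c, 2005). For $M=\emptyset$ we recover Solymosi's theorem on assignment games. Coincidence also holds, for all surpluses, in the three cases listed in Example~\ref{ex:rings}.

\section{Thick markets}\label{sec:thick}

Taking copies of a network multiplies the middlemen. We now keep the middlemen fixed and let many traders have the same opportunities. Two examples will drive the characterization. The first has a single middleman.

\begin{example}\label{ex:one}
Fix $n\ge1$. There are $7n$ buyers, $7n$ remote sellers, $2n$ local sellers and one middleman $m$. Each buyer can trade with each remote seller through $m$, and with each local seller directly. Every trade yields $4$, so $v(N)=28n$. Let $x$ pay $22n$ to $m$, $3$ to each local seller, and nothing to anybody else.

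A coalition without $m$ has excess at most $2n$. A coalition with $m$ has excess at most $6n$, and this is attained by the coalition $T^*$ of $m$, the buyers and the remote sellers. So $x$ is not in the core.

An objection $(P,u)$ of an agent $i$ against $m$ has $u(N)\le2n$. Then $T^*\setminus\{i\}$ is a counterobjection, since its excess at $x+u$ is at least $6n-4-2n\ge0$. An objection against a local seller $k$ has $u(N)\le6n$. At least $7n-1\ge6n$ buyers differ from the objector, so one of them, say $b$, has $u_b\le1$. Then $\{b,k\}$ is a counterobjection. All other agents have payoff zero. Hence $x\in Bar(v)$.

The discrepancy does not fade as $n$ grows. The local sellers have zero marginal contribution to $N$, so they get nothing in the core. At $x$ they get $3/14$ of the total surplus.
\end{example}

The second example has two middlemen and no direct trade. Its first segment is adapted from the five-player market studied by Maschler (1976) and by Atay, N\'u\~nez and Solymosi (2024).

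\begin{example}\label{ex:two}
There are two middlemen and two segments. Segment~1 has three buyers and four sellers, two listed with each middleman. Segment~2 has three buyers and two sellers, one listed with each middleman. A buyer can trade with any seller of his segment through that seller's middleman. Every trade yields $1$, so $v(N)=5$. Let $x$ pay $1$ to each middleman and to each buyer of segment~2, and nothing to anybody else.

Segment~2 adds nothing to any excess, and $E(x)=1$. This excess is attained by the following coalitions.
\begin{enumerate}[(a)]
\item One middleman, her two sellers in segment~1, and any two buyers of segment~1.
\item A coalition of type (a), together with that middleman's seller in segment~2 and any one buyer of segment~2.
\item Both middlemen, the three buyers of segment~1, and any three sellers of segment~1.
\end{enumerate}
Let $x_j>0$ and $i\ne j$. We claim that one of these coalitions contains $j$ but not $i$. If $j$ is a middleman, use (c) when $i$ is one of her sellers in segment~1, and (a) otherwise. If $j$ is a buyer, use (b) with a middleman who is not $i$ and with whom $i$ is not listed. Thus $s_{ji}(x)=1\ge s_{ij}(x)$. So $x$ lies in the kernel, and hence in the bargaining set, but not in the core.
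\end{example}

Both verifications remain valid if null players with payoff zero are added.

Let $L[r]$ be obtained from $L$ by replacing each trader by $r$ clones, and each link $(i,j,k)$ by the $r^2$ links that join a clone of $i$ to a clone of $k$ and have owner $j$. In a market on $L[r]$, clones may have different surpluses. Call $L$ \emph{contested} if some trader is on two links with different owners, where $0$ counts as an owner.

\begin{theorem}\label{thm:thick}
Let $L$ be a network and $r\ge9$. Then $Bar(v)=Core(v)$ for every market on $L[r]$ if and only if $L$ is not contested.
\end{theorem}

\begin{proof}
If $L$ is not contested, then neither is $L[r]$. In an odd ring, the first two links of a chain share a trader and have different owners. So $L[r]$ has no odd ring, and Theorem~\ref{thm:rings} applies.

Now let $L$ be contested. By the symmetry between buyers and sellers, we may assume that it has links $(i,j,k)$ and $(i,j',k')$ with $j\in M$ and $j'\ne j$. If $j'=0$, realize Example~\ref{ex:one} for $n=1$, using seven clones of $i$, seven of $k$ and two of $k'$. If $j'\in M$, realize Example~\ref{ex:two}, using six clones of $i$, three of $k$ and three of $k'$. Since $r\ge9$, the sellers can be chosen distinct even if $k=k'$. Give all other links surplus zero. The remaining agents are null players, so $Bar(v)\ne Core(v)$.
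\end{proof}

For the kernel, the second middleman in Example~\ref{ex:two} is indispensable.

\begin{proposition}\label{prop:kernel}
In every market with one middleman, $Ker(v)\subseteq Core(v)$.
\end{proposition}

\begin{proof}
Let $M=\{m\}$, and suppose that $x\in Ker(v)$ has $E(x)>0$. Call a coalition \emph{top} if its excess is $E(x)$. Every top coalition omits some $j$ with $x_j>0$, as otherwise it would already receive $v(N)$. So no agent $i$ belongs to all top coalitions, for then $s_{ij}(x)>s_{ji}(x)$. In particular, some top coalition $T$ omits $m$.

By duality for the assignment problem, there is $u\in\mathbb R_+^{B\cup S}$ such that $u_i+u_k\ge w_\ell$ for all links $\ell=(i,j,k)$, and $u(B\cup S)$ is the largest weight of a matching. Note that $u(B\cup S)-x_m\le E(x)$. The coalition $T$ contains both traders of a link of positive weight, so it contains a trader $t$ with $u_t>0$. It follows that
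\[
s_{mt}(x)\le u(B\cup S)-u_t-x_m<E(x)=s_{tm}(x).
\]
The kernel condition forces $x_m=0$. But then adding $m$ to a top coalition that omits $t$ gives $s_{mt}(x)=E(x)$, a contradiction.
\end{proof}

\section{Large sparse markets}\label{sec:sparse}

Our last result concerns large markets that need not be sums and may be connected. Fix integers $d\ge1$ and $r\ge5$. Let $(L_n)$ be a sequence of networks, where $L_n$ has $n$ agents and each agent is on at least one and at most $d$ links. For an odd ring $R$, let $N_R$ be the set of agents on its links. Define two numbers:
\begin{itemize}
\item $\nu_n$ is the largest number of odd rings of $L_n$ of length at most $r$ whose sets $N_R$ are pairwise disjoint;
\item $\tau_n$ is the smallest number of links whose deletion from $L_n$ leaves no odd ring.
\end{itemize}

\begin{theorem}\label{thm:sparse}
Draw the surpluses on $L_n$ independently and uniformly from $[0,1]$, and then draw $X$ uniformly from the imputations of the resulting game $v$. As $n\to\infty$, we have $\Pr[X\in Core(v)]\to0$, and the following statements hold.
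\begin{enumerate}[(i)]
\item If $\nu_n/\log n\to\infty$, then $\Pr[X\in Bar(v)]\to1$.
\item If $\tau_n/\log n\to0$, then $\Pr[X\in Bar(v)]\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We write ``whp'' for ``with probability tending to one''. Clearly $\Delta(v)\le d$. There are at least $n/3$ links, and each shares a trader with fewer than $2d$ others. So $L_n$ has a matching with at least $n/(6d)$ links. By the law of large numbers, $\lambda=v(N)/n$ lies in $[1/(13d),1]$ whp.

Represent $X$ as $\lambda\xi/\bar\xi$, where the $\xi_t$ are independent exponential variables of mean one, independent of the surpluses, and $\bar\xi$ is their average. Both $\bar\xi$ and $\max_t\xi_t/\log n$ tend to one in probability. Hence, whp,
\begin{equation}\label{eq:max}
\frac{\log n}{26d}\le\max_tX_t\le2\log n.
\end{equation}
Core payoffs are at most $\Delta(v)\le d$, so $X\notin Core(v)$ whp.

\textbf{(i)} Put $p=3r$, and take $\nu_n$ rings as in the definition. Say that a link \emph{touches} $R$ if one of its agents is in $N_R$. We have $|N_R|\le p$, at most $pd$ links touch each ring, and each link touches at most three rings. So we can select at least $\nu_n/(3pd)$ of the rings in such a way that no link touches two of them.

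For a selected ring $R$, Lemma~\ref{lem:ring}(a) prescribes a reference value, $0$ or $1$, for the surplus of each link touching $R$ and for the payoff of each agent in $N_R$. At these values the subgame on $N_R$ has gap at least $1/2$. Call $R$ \emph{good} if all these surpluses and payoffs are within $\varepsilon$ of their reference values.

For a good ring, each excess in the subgame is within $\delta=p(d+1)\varepsilon$ of its reference value. This changes $E$ by at most $\delta$ and $F$ by at most $p\delta$, so the gap is at least $\frac12-(p+1)\delta$. Fix $\varepsilon\in(0,1)$ such that $(p+1)\delta+pd\varepsilon\le\frac14$.

Let $h$ be the number of good rings. Partition $N$ into their agent sets and the rest. A link whose agents are not all in one part touches a good ring without belonging to it, so its surplus is at most $\varepsilon$. Lemma~\ref{lem:key} therefore applies with $\eta=hpd\varepsilon$, and the left side of \eqref{eq:key} is at least $h/4$. In view of \eqref{eq:max}, it remains to show that $h\ge4p(d+2\log n)$ whp.

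The surplus conditions for different selected rings are independent, and each holds with probability at least $\varepsilon^{pd}$. So whp a fixed positive fraction of the selected rings satisfy them. Now condition on surpluses for which this is the case and $\lambda\in[1/(13d),1]$. The variables $\lambda\xi_t$ are independent and have density at least $\exp(-26d)$ on $[0,2]$. For each ring, consider the event that $\lambda\xi_t$ is within $\varepsilon/3$ of its reference value for all $t\in N_R$. These events are independent, and their probabilities are bounded below by a positive constant. When $|1/\bar\xi-1|\le\varepsilon/3$, which holds whp, each of them implies the payoff conditions for its ring. Thus $h\ge\theta\nu_n$ whp, for some $\theta>0$ that depends only on $d$ and $r$. This proves (i).

\textbf{(ii)} By \eqref{eq:max}, it suffices to show that an imputation $x$ with $x_j>d+\tau_n$ for some agent $j$ is not in $Bar(v)$. Delete $\tau_n$ links so that no odd ring remains, and mark quantities in the resulting game by a prime. Then $v'\le v\le v'+\tau_n$, and $v'$ is gapless by Lemma~\ref{lem:perfect}. Moreover,
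\[
E'(x)\ge e'(N\setminus\{j\},x)\ge x_j-d-\tau_n>0.
\]
Let $P$ maximize $e'(\cdot,x)$. Then $j\notin P$, since $x_j>d\ge\Delta(v')$. As in Lemma~\ref{lem:known}, there is $u\ge0$ that vanishes outside $P$, with $u(P)=e'(P,x)\le e(P,x)$ and $E'(x+u)=0$. Every coalition $Q$ containing $j$ satisfies
\[
e(Q,x+u)\le e'(Q\setminus\{j\},x+u)+d+\tau_n-x_j<0.
\]
These strict inequalities survive a small redistribution of $u$ that makes it positive on all of $P$. Any member of $P$ then has an objection against $j$ with no counterobjection.
\end{proof}

Since $\tau_n\le d|M|$, part (ii) applies whenever there are $o(\log n)$ middlemen. On the other hand, the ring of Example~\ref{ex:rings} needs just one middleman with two links. So any number of middlemen that grows faster than $\log n$ can be enough for part (i), even if they handle a vanishing share of all trades.

\section{Concluding remarks}\label{sec:conc}

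Middlemen who serve several pairs leave the core non-empty and preserve the buyer-optimal and seller-optimal allocations (Atay, Bahel and Solymosi, 2021). We have seen that they can nevertheless change the bargaining set completely. Without odd rings it equals the core. With enough short disjoint odd rings, in a sparse random market, it excludes almost nothing. Theorem~\ref{thm:law} shows that for sums of copies of a superadditive game these are the only two possibilities. This does not conflict with the convergence theorems for replica economies, in which agents from different copies trade with each other.

Two questions remain. First, on a single network that has an odd ring but is not of the form $L[r]$ with $r\ge9$, we have settled coincidence for all surpluses for the Mas-Colell bargaining set, but not in general for the classical one. Second, it would be interesting to characterize the networks on which the kernel always lies in the core. By Proposition~\ref{prop:kernel}, they form a strictly larger class than the networks without odd rings.

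\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, R. M. (1998). Convergence of the Aumann--Davis--Maschler and Geanakoplos bargaining sets. \emph{Economic Theory} 11, 1--37.
\item Anderson, R. M., Trockel, W., and Zhou, L. (1997). Nonconvergence of the Mas-Colell and Zhou bargaining sets. \emph{Econometrica} 65, 1227--1239.
\item Apartsin, Y., and Holzman, R. (2003). The core and the bargaining set in glove-market games. \emph{International Journal of Game Theory} 32, 189--204.
\item Atay, A., Bahel, E., and Solymosi, T. (2021). Matching markets with middlemen under transferable utility. arXiv:2109.05456.
\item Atay, A., N\'u\~nez, M., and Solymosi, T. (2024). A many-to-one job market: more about the core and the competitive salaries. arXiv:2404.04847.
\item Atay, A., and Solymosi, T. (2018). On bargaining sets of supplier-firm-buyer games. \emph{Economics Letters} 167, 99--103.
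\item Bachrach, Y., Elkind, E., Meir, R., Pasechnik, D., Zuckerman, M., Rothe, J., and Rosenschein, J. S. (2009). The cost of stability in coalitional games. In \emph{Algorithmic Game Theory (SAGT 2009)}. Springer.
\item Bahel, E. (2021). Hyperadditive games and applications to networks or matching problems. \emph{Journal of Economic Theory} 191, 105168.
\item Ba\"{\i}ou, M., and Barahona, F. (2009). On the integrality of some facility location polytopes. \emph{SIAM Journal on Discrete Mathematics} 23, 665--679.
\item Ba\"{\i}ou, M., and Barahona, F. (2014). On a connection between facility location and perfect graphs. \emph{Operations Research Letters} 42.
\item Cho, D. C., Padberg, M. W., and Rao, M. R. (1983). On the uncapacitated plant location problem II: facets and lifting theorems. \emph{Mathematics of Operations Research} 8, 590--612.
\item Chudnovsky, M., Cornu\'ejols, G., Liu, X., Seymour, P., and Vu\v{s}kovi\'c, K. (2005). Recognizing Berge graphs. \emph{Combinatorica} 25, 143--186.
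\item Chudnovsky, M., Robertson, N., Seymour, P., and Thomas, R. (2006). The strong perfect graph theorem. \emph{Annals of Mathematics} 164, 51--229.
\item Chv\'atal, V. (1975). On certain polytopes associated with graphs. \emph{Journal of Combinatorial Theory B} 18, 138--154.
\item Davis, M., and Maschler, M. (1965). The kernel of a cooperative game. \emph{Naval Research Logistics Quarterly} 12, 223--259.
\item Davis, M., and Maschler, M. (1967). Existence of stable payoff configurations for cooperative games. In M. Shubik (ed.), \emph{Essays in Mathematical Economics in Honor of Oskar Morgenstern}. Princeton University Press.
\item Holzman, R. (2001). The comparability of the classical and the Mas-Colell bargaining sets. \emph{International Journal of Game Theory} 29, 543--553.
\item Maschler, M. (1976). An advantage of the bargaining set over the core. \emph{Journal of Economic Theory} 13, 184--192.
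\item Mas-Colell, A. (1989). An equivalence theorem for a bargaining set. \emph{Journal of Mathematical Economics} 18, 129--139.
\item Postlewaite, A., and Rosenthal, R. W. (1974). Disadvantageous syndicates. \emph{Journal of Economic Theory} 9, 324--326.
\item Shapley, L. S., and Shubik, M. (1971). The assignment game I: the core. \emph{International Journal of Game Theory} 1, 111--130.
\item Shapley, L. S., and Shubik, M. (1984). Convergence of the bargaining set for differentiable market games. Appendix B in M. Shubik, \emph{A Game-Theoretic Approach to Political Economy}. MIT Press.
\item Solymosi, T. (1999). On the bargaining set, kernel and core of superadditive games. \emph{International Journal of Game Theory} 28, 229--240.
\item Solymosi, T. (2008). Bargaining sets and the core in partitioning games. \emph{Central European Journal of Operations Research} 16, 425--440.
\end{list}

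\end{document}
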